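# Weighted matching with pair restrictions: one triangle per pair

Claude

*Autonomous unpublished manuscript*

**Abstract** Hochbaum and Levin showed that weighted matching remains polynomially solvable when disjoint pairs of nodes earn arbitrary rewards depending on which of their nodes are matched. We give a simpler proof of their theorem. Each pair is completed to a triangle with one new node, and the four matchings of this triangle represent the four states of the pair. The resulting reduction is a bijection between feasible solutions, and its correctness needs no case analysis. We also recover the algorithm of Hochbaum and Levin for the prize collecting 2-factor problem, and show that the triangle is the smallest single graph that can serve as a matching gadget for all reward functions of a pair.

**Keywords** Weighted graph matching · Weighted matroid parity · Gammoid · Matching gadget · Prize collecting

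## 1 Introduction

For a matching $M$ in an undirected graph $G=(V,E)$, write $V(M)$ for the set of nodes that $M$ covers. The remaining nodes are *exposed*. The node sets that can be covered by a matching are the independent sets of a *matching matroid*, and contracting elements of such a matroid gives a *gammoid*. In *weighted matroid parity*, the elements of a matroid are grouped into weighted pairs, and one seeks a heaviest collection of pairs whose union is independent.

Lovász [7] solved the unweighted parity problem for linearly represented matroids, and Iwata and Kobayashi [5] solved the weighted one. For gammoids, Tong, Lawler and Vazirani [10] gave a direct reduction to weighted matching. Hochbaum and Levin [4] extended that result by allowing edge weights and a separate reward for each of the four states of a pair.

Their problem, MATCHING WITH PAIRS ($\mathcal{MP}$), has the following input:

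- a graph $G=(V,E)$, not necessarily bipartite, with edge weights $w:E\to\mathbb{Q}$;
- a set $V'\subseteq V$ such that some matching of $G$ covers $V\setminus V'$;
- a family $P$ of pairwise disjoint two-element subsets of $V'$;
- a reward function $\pi^p:2^p\to\mathbb{Q}\cup\{-\infty\}$ for each $p\in P$.

A matching $M$ is *feasible* if it covers $V\setminus V'$. The task is to find a feasible matching that maximizes

$$Z(M)=w(M)+\sum_{p\in P}\pi^p(V(M)\cap p).$$

The main result of [4, Theorem 2] is that $\mathcal{MP}$ can be solved in polynomial time using an algorithm for maximum weight matching. In this work we give a simpler proof of that result, for the same class of instances.

### 1.1 Motivation

The only earlier proof for general rewards that we know of is the one in [4]. It attaches a five-cycle to each pair, one of whose three new nodes must be matched. It also moves half of $\pi^p(p)$ onto each original edge at each node of $p$, with a formula depending on how the edge meets the pairs. The objective values are then compared by splitting these weights and checking the four states of a pair in both directions of the reduction.

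Two observations remove this work. First, a triangle has exactly four matchings, and they cover the four different subsets of any two of its nodes. Second, if rewards are measured relative to the state in which both nodes are matched, the empty matching already has the right weight. Each of the other three states then gets an edge of its own.

| | Proof in [4] | Proof below |
|---|---|---|
| New nodes per pair | 3 | 1 |
| New edges per pair | 5 | 3 |
| Gadget changes the weights of original edges | yes | no |
| Extension of a feasible matching | not always unique | unique |
| Comparison of values | four cases in each direction | one identity |

The idea of forcing the paired nodes to be covered, and letting new edges cover those left exposed in $G$, comes from [4, 10]. So does the edge joining the two nodes of a pair. As a graph, our triangle is the five-cycle of [4] with its three new nodes contracted to one. Gadgets are a standard tool in matching theory; see [6, 8] for the constraints they can express. Our contribution is the smaller gadget with its weights, and the bijective proof that it permits.

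#### 1.1.1 Paper outline

Section 2 contains the whole proof of the main theorem. Its only external ingredient is an algorithm for maximum weight matching. Section 3 specializes the construction to the prize collecting 2-factor problem. Section 4 shows that no smaller gadget graph works for all reward functions.

## 2 Solving $\mathcal{MP}$ with one triangle per pair

Assume for now that all rewards are finite. For each pair $p=\{u,v\}$, add to $G$ a new node $z_p$ and a triangle $T_p$ of three new edges, with weights

$$
\begin{aligned}
w'([v,z_p])&=\pi^p(\{u\})-\pi^p(p),\\
w'([u,z_p])&=\pi^p(\{v\})-\pi^p(p),\\
w'([u,v])&=\pi^p(\emptyset)-\pi^p(p).
\end{aligned}
$$

The new edge $[u,v]$ is distinct from any edge of $E$ with the same ends. Let $w'=w$ on $E$, and call the resulting multigraph $\bar G$. Let $R$ consist of the nodes of $V\setminus V'$ and the nodes of all pairs.

A matching in a triangle is either empty or a single edge. Hence:

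> $(\ast)$ For each $A\subseteq p$, exactly one matching in $T_p$ covers $p\setminus A$ and no node of $A$. Its weight is $\pi^p(A)-\pi^p(p)$.

**Lemma 1** *If all rewards are finite, then $N\mapsto N\cap E$ is a bijection from the matchings of $\bar G$ that cover $R$ to the feasible matchings of $G$, and*

$$w'(N)=Z(N\cap E)-\sum_{p\in P}\pi^p(p).$$

*Proof* Let $M$ be a matching of $G$, and let $N$ be a set of edges of $\bar G$ with $N\cap E=M$. The triangles are node-disjoint and avoid $V\setminus V'$. So $N$ is a matching covering $R$ if and only if $M$ is feasible and each $N\cap T_p$ is a matching that covers precisely those nodes of $p$ which $M$ leaves exposed. By $(\ast)$ with $A=V(M)\cap p$, a feasible $M$ has exactly one such extension $N$, and

$$w'(N)=w(M)+\sum_{p\in P}\bigl(\pi^p(V(M)\cap p)-\pi^p(p)\bigr).\qquad\square$$

It remains to remove infinite rewards and the requirement to cover $R$. Both are routine uses of a large constant.

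**Theorem 2** *Problem $\mathcal{MP}$ can be solved in polynomial time by one maximum weight matching computation, in a graph with $|V|+|P|$ nodes and at most $|E|+3|P|$ edges.*

*Proof* Let $W$ be the sum of the absolute values of all edge weights and all finite rewards. Replace every reward $-\infty$ by $-2W-1$. A matching of finite value keeps its value, which is at least $-W$, while every other matching now has value at most $-W-1$. So an optimal solution of the new instance is optimal for the original one, and we may assume that all rewards are finite.

By Lemma 1, some matching of $\bar G$ covers $R$, and it suffices to find such a matching $N$ of maximum $w'$-weight and return $N\cap E$. Let $K=1+\sum_e|w'(e)|$, and add $K$ to the weight of each edge once for each of its ends in $R$. A matching $N$ then has weight $w'(N)+K\,|V(N)\cap R|$. The $w'$-weights of any two matchings differ by less than $K$. Thus a maximum weight matching covers $R$ and maximizes $w'$ subject to this condition.

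Among parallel edges only a heaviest one needs to be kept. All the numbers have polynomial encoding length, and a maximum weight matching can be found in polynomial time [2]. $\square$

Gabow's algorithm [3] finds a maximum weight matching in a graph with $n$ nodes and $m$ edges in $O(n(m+n\log n))$ operations. Since $|P|\le |V|/2$, this solves $\mathcal{MP}$ in $O(|V|(|E|+|V|\log|V|))$ operations, the same order as for the reduction of [4].

## 3 Applying the reduction to prize collecting 2-factors

An instance of PRIZE COLLECTING 2-FACTOR ($\mathcal{PCTF}$) is a loopless graph with rational edge costs $c(e)$ and node prizes $\rho(v)$. A solution is a collection of node-disjoint cycles, where an edge taken twice counts as a cycle. Its value, to be maximized, is the total prize of the visited nodes minus the total cost of the cycles.

Following [4], take two copies $v,v'$ of each node, and replace each edge $e=[u,v]$ by edges $[u,v']$ and $[u',v]$ of weight $-c(e)$. The pair $\{v,v'\}$ earns $\rho(v)$ if both copies are matched, $0$ if neither is, and $-\infty$ otherwise. No node is required to be matched. Identifying the copies turns a matching of finite value into a solution of $\mathcal{PCTF}$ of the same value. Conversely, every solution arises in this way: orient its cycles and take $[u,v']$ for each arc from $u$ to $v$.

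Give the forbidden states arbitrary finite rewards for the moment, and apply Lemma 1. Exactly one node of $p=\{v,v'\}$ is covered by $N\cap E$ if and only if $N$ covers $z_p$. Thus deleting $z_p$ excludes precisely the forbidden states. All that remains of the triangle is the edge $[v,v']$, of weight $-\rho(v)$. This is the familiar device of representing an unvisited node by a loop, as in Balas [1]. The remaining graph is bipartite and all its nodes lie in $R$, so we recover [4, Proposition 3].

**Proposition 3** *Problem $\mathcal{PCTF}$ on a graph with $n$ nodes and $m$ edges reduces to one maximum weight perfect matching computation in a bipartite graph with $2n$ nodes and $2m+n$ edges.*

## 4 Minimality of the triangle

A *gadget* is a graph $F$ with two distinct terminals, forming a pair $p=\{u,v\}$. A *setting* of $F$ consists of edge weights, a set $R_F$ of required nodes, and numbers $a_0,a_u,a_v$. For $A\subseteq p$, let $f(A)$ be the maximum weight of a matching of $F$ that covers $R_F\setminus A$ and no node of $A$, or $-\infty$ if there is none. The setting *realizes* a finite reward function $\pi$ if

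$$\pi(A)=a_0+\sum_{x\in A}a_x+f(A)\qquad\text{for all }A\subseteq p.$$

The numbers $a_u,a_v$ allow rewards to be moved onto the original edges, as in [4]. Call $F$ *universal* if every finite reward function is realized by some setting of $F$.

The five-cycle of [4] is universal. By $(\ast)$, so is the triangle, with $R_F=p$, $a_0=\pi(p)$ and $a_u=a_v=0$. The following lower bound adapts Shapley's theorem on complements and substitutes in the assignment problem [9]. We include the proof because our gadgets may have required nodes.

**Proposition 4** *Every universal gadget contains an odd cycle. In particular, it has at least three nodes and at least three edges.*

*Proof* Suppose that $F$ is bipartite, and fix a bipartition. Let a setting realize $\pi$. Then $f$ is finite and

$$\Delta:=\pi(\emptyset)+\pi(p)-\pi(\{u\})-\pi(\{v\})=f(\emptyset)+f(p)-f(\{u\})-f(\{v\}).$$

If $u$ and $v$ are on the same side, put $(A,B)=(\emptyset,p)$. Otherwise put $(A,B)=(\{v\},\{u\})$. Choose matchings $N_A,N_B$ attaining $f(A),f(B)$.

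Both terminals have degree at most one in $N_A\mathbin{\triangle}N_B$. So the component $Q$ containing $u$ is an alternating path starting at $u$, possibly with no edges, and $v$ can lie on $Q$ only as its other end. If it did, the first edge of $Q$ would be in $N_A$, and the last edge would be in $N_A$ in the first case and in $N_B$ in the second. The length of $Q$ would then be odd in the first case and even in the second, contradicting the bipartition. Hence $v\notin Q$.

Exchange the edges of $N_A$ and $N_B$ along $Q$. This gives two matchings of the same total weight. Nodes of $R_F\setminus p$ remain covered by both. Whether $v$ is covered is unchanged in each matching, and whether $u$ is covered is interchanged between them. Therefore

$$f(A\cup\{u\})+f(B\setminus\{u\})\ \ge\ f(A)+f(B).$$

This says that $\Delta\le0$ in the first case and $\Delta\ge0$ in the second. The case depends only on $F$ and its fixed bipartition, whereas reward functions exist with either sign of $\Delta$. So $F$ is not universal. $\square$

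Proposition 4 concerns one gadget graph used for all reward functions. Special reward functions may need less, as the single edge in Section 3 shows.

## References

1. Balas, E.: The prize collecting traveling salesman problem. Networks **19**, 621–636 (1989)
2. Edmonds, J.: Maximum matching and a polyhedron with 0,1-vertices. J. Res. Natl. Bur. Stand. **69B**, 125–130 (1965)
3. Gabow, H.N.: Data structures for weighted matching and extensions to $b$-matching and $f$-factors. ACM Trans. Algorithms **14**(3), article 39 (2018)
4. Hochbaum, D.S., Levin, A.: Weighted matching with pair restrictions. Optim. Lett. **12**, 649–659 (2018)
5. Iwata, S., Kobayashi, Y.: A weighted linear matroid parity algorithm. In: Proc. STOC 2017, pp. 264–276. Full version: arXiv:1905.13371
6. Kazda, A., Kolmogorov, V., Rolínek, M.: Even delta-matroids and the complexity of planar Boolean CSPs. arXiv:1602.03124
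7. Lovász, L.: The matroid matching problem. In: Algebraic Methods in Graph Theory, pp. 495–517, Szeged (1978)
8. Shao, S., Živný, S.: Real-weighted general factors on subcubic graphs. arXiv:2301.11761
9. Shapley, L.S.: Complements and substitutes in the optimal assignment problem. Nav. Res. Logist. Q. **9**, 45–48 (1962)
10. Tong, P., Lawler, E.L., Vazirani, V.V.: Solving the weighted parity problem for gammoids by reduction to graphic matching. Technical report, University of California (1982)
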